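\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}_\beta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Exactly Optimal Control Charts with Observation-Adjusted Control Limits for a Change of Unknown Size at a Given False Alarm Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent observations whose known in-control distribution changes to an unknown member of a given family, and compare control charts at a fixed long-run conditional false alarm rate. For any family with densities relative to the in-control law, any weight distribution on it and any rate, we construct a chart that exactly minimizes the weighted steady-state average run length (ARL). It compares a randomly started mixture of discounted Shiryaev--Roberts statistics with an observation-adjusted control limit. This gives a necessary and sufficient condition for an ARL curve to be attainable. We then take a compact interval of upward shifts in a one-parameter exponential family with a positive density on the line or on a right half-line. Here the new charts form an essentially complete class, and one of them, using only finitely many statistics, is exactly minimax for the information-weighted delay. Moreover, every CUSUM, multi-chart CUSUM, GLR, mixture Shiryaev--Roberts or EWMA chart, with constant, dynamic or sample-mean-adjusted limits, has a strictly larger steady-state ARL at every shift of the interval than one such finite-dimensional chart. The results apply to a decrease in the index of an extremely heavy-tailed Pareto sequence.
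\end{abstract}

\section{Introduction}

The size of a change is seldom known before the change is detected. Many sequential tests have therefore been built from the CUSUM test of \citet{Page1954} and from the Shiryaev--Roberts (SR) test to cover a whole range of shifts. Among them are the generalized likelihood ratio (GLR) test, mixture tests, adaptive tests and multi-charts; see, for example, \citet{Lorden1971}, \citet{Pollak1987}, \citet{Lai1998}, \citet{LP2008} and \citet{Han2007}. Such tests are compared with each other, and with the EWMA chart, through their average run length (ARL) as a function of the shift.

\citet{TH2023,TH2024} proposed to improve this curve by letting the control limit react to the data. Their CUSUM test with observation-adjusted control limits (CUSUM-OAL) is
\begin{equation}\label{eq:oal}
\min\Big\{n\ge1:\ \max_{1\le j\le n}\sum_{i=n-j+1}^{n}Z_i\ \ge\ c\,g(\hat Z_n)\Big\},
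\end{equation}
where the $Z_i$ are log-likelihood ratios, $\hat Z_n$ is their running or sliding mean, and $g$ is decreasing. They describe the unknown post-change parameter $v$ by a set $V$ and a distribution $Q$ on it, and they report large gains for a change at the first observation. Their proposal raises three questions. Can an observation-adjusted limit achieve something that a non-random limit cannot? Which statistic and which adjustment are best for given $V$ and $Q$? Which ARL curves can be attained at all?

These questions need a suitable basis of comparison. The in-control ARL alone allows a chart to pay for frequent early false alarms with a few very long runs \citep{Mei2008,Ramdas2026}, and a short delay for an initial change says little about later changes \citep{Knoth2021}. We therefore fix the conditional false alarm rate, as the dynamic probability control limits of \citet{Margavio1995} do; see also \citet{SST2023}. We measure speed by the conditional delay of \citet{Pollak1985}, both in the steady state and at the worst change-point.

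For this delay, the exact results that we know of concern a single, known post-change distribution and a constraint on the in-control ARL \citep{PT2010,Tajer2026}. For a range of shifts, the optimality theory of the tests listed above is asymptotic. Exact solutions with an unknown post-change parameter are available in Bayesian problems with a prior on the change-point, where convex alarm regions appear \citep{BDK2006,DGP2008}. \citet{HTX2019} obtained optimal random control limits by backward induction for a finite horizon and given weights on the change-point.

Heavy-tailed data are a natural application. For the Pareto sequences with infinite mean studied by \citet{TH2024}, the parameter of interest is the tail index, and one rarely knows how far it will fall.

The purpose of this paper is to answer the three questions at every fixed false alarm rate. Theorem~\ref{th:bayes} gives the optimal test for arbitrary $V$ and $Q$ and characterizes the attainable ARL curves. Theorems~\ref{th:complete} and~\ref{th:beat} concern a compact interval of upward shifts in a continuous exponential family. There the new tests form an essentially complete class. The standard charts are beaten at all shifts simultaneously by a test that updates finitely many statistics, and no non-random limit can prevent this.

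Several of our tools are borrowed. Describing a test by its conditional survival probabilities and using weak-$*$ compactness is the method of \citet{Tajer2026}. The random start is due to \citet{Pollak1985}, the complete class argument follows \citet{Wald1950}, and the use of analyticity to obtain a finite least favourable distribution goes back to \citet{Ghosh1964}. The main new steps are a reduction of every test to a stationary one, by a weighted form of Krylov--Bogolyubov averaging, and an analysis of the boundary of the optimal alarm region.

Section 2 defines the test and states the main theorems. Section 3 treats extremely heavy-tailed observations, including very small shifts. Section 4 concludes, and the Appendix contains the proofs.

\section{The SR-OAL test, its optimality and comparison of its ARL}

Let $X_1,X_2,\dots$ be independent. Under $\bP_0$ they all have the distribution $P_0$. Under $\bP_{vk}$ the first $k-1$ have the distribution $P_0$ and the others have the distribution $P_v$, $v\in V$. We always assume the following.

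\medskip\noindent
\textbf{(I)} The sample space and $V$ are standard Borel spaces, and $P_v$ has a density $L_v(x)$ with respect to $P_0$ that is jointly measurable in $(v,x)$.
\medskip

A test is a stopping time $T\ge1$ for the $\sigma$-fields $\sigma(U,X_1,\dots,X_n)$, where $U$ is an independent uniform variable used for all randomization. Its conditional delay and its steady-state ARL are
\[
D_k(v,T)=\bE_{vk}(T-k+1\mid T\ge k),\qquad \overline D(v,T)=\limsup_{k\to\infty}D_k(v,T).
\]
We write $D(v,T)$ when $D_k(v,T)$ does not depend on $k$. Fix a false alarm rate $\beta\in(0,1)$, put $q=1-\beta$, and let
\[
\cC=\Big\{T:\ \limsup_{n\to\infty}\bP_0(T>n)^{1/n}\ge q\Big\}.
\]
This class contains every test for which $\bP_0(T=n\mid T\ge n)$ is at most $\beta$ or tends to $\beta$. It also contains every test with $\sup_k\bP_0(T\le k+l\mid T>k)\le1-q^l$ for some $l\ge1$. Our optimal tests satisfy $\bP_0(T>n)=q^n$ exactly, so they are optimal in these smaller classes too.

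Let $Q$ be a probability distribution on $V$. Let $E$ be the set of nonnegative functions in $L^1(Q)$, and write $|r|=\int |r(v)|\,Q(dv)$. The discounted SR statistics $R_n\in E$ are defined by
\begin{equation}\label{eq:R}
R_n=F(R_{n-1},X_n),\qquad F(r,x)(v)=q\,(1+r(v))\,L_v(x).
\end{equation}
For a real number $m$, define functions on $E$ by $g^m_0\equiv m$ and
\begin{equation}\label{eq:g}
g^m_{N+1}(r)=m+\frac1q\,\bE_0\Big[g^m_N(F(r,X_1))-|F(r,X_1)|\Big]^+ .
\end{equation}
By induction, $g^m_N(r)$ is convex, nonincreasing and Lipschitz in $r$, continuous and nondecreasing in $m$, and nondecreasing in $N$. Put
\[
g^m=\lim_{N\to\infty}g^m_N\le\infty,\qquad m(Q)=\sup\{m:\ g^m(0)<\infty\},\qquad g_Q=g^{m(Q)} .
\]
The SR test with observation-adjusted control limits (SR-OAL) is
\begin{equation}\label{eq:T}
T_Q=\min\Big\{n\ge1:\ \int_V R_n(v)\,Q(dv)\ \ge\ g_Q(R_n)\Big\}.
\end{equation}
Here $R_0$ is random, and the decision may be randomized when equality holds. As in (\ref{eq:oal}), the limit falls when the evidence grows. It now depends on how the evidence is distributed over the possible shifts.

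\begin{theorem}\label{th:bayes}
Assume (I), and let $\beta\in(0,1)$ and $Q$ be arbitrary.

(i) Every $T\in\cC$ satisfies
\[
\int\overline D(v,T)\,Q(dv)\ge1+m(Q),\qquad \limsup_{k\to\infty}\int D_k(v,T)\,Q(dv)\ge1+m(Q).
\]

(ii) The law of $R_0$ and the randomization at equality can be chosen so that $\bP_0(T_Q>n)=q^n$ for all $n$, the delay $D_k(v,T_Q)$ does not depend on $k$, and
\[
\int D(v,T_Q)\,Q(dv)=1+m(Q).
\]

(iii) Let $d$ be a real function on $V$. There is a test $T\in\cC$ with $\overline D(v,T)\le d(v)$ for all $v$ if and only if
\begin{equation}\label{eq:att}
\int d(v)\,Q'(dv)\ge1+m(Q')\quad\text{for every finitely supported distribution }Q'.
\end{equation}
In that case there is a test with $\bP_0(T>n)=q^n$ and $D_k(v,T)\le d(v)$ for all $n$, $k$ and $v$.
\end{theorem}

From now on $T_Q$ denotes a test (\ref{eq:T}) with the properties in (ii). The next results use a further condition.

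\medskip\noindent
\textbf{(II)} $P_0$ has a Lebesgue density $p_0$ that is positive on $J=(\ell,\infty)$, $\ell\ge-\infty$, and zero elsewhere. Also $V=[a,b]$ with $0<a<b$, and $L_v(x)=e^{vx-\psi(v)}$, where $\psi(v)=\log\bE_0e^{vX_1}$ is finite on a neighbourhood of $[0,b]$.
\medskip

Let $I(v)=v\psi'(v)-\psi(v)$ be the Kullback--Leibler information. Multiplying the delay by $I(v)$ is the usual way of putting different shifts on one scale; see \citet{Pollak1978} for open-ended tests.

\begin{theorem}\label{th:complete}
Assume (II), and let $\beta\in(0,1)$. Then each $g_Q$ is finite and Lipschitz, and equality in (\ref{eq:T}) has probability zero. Furthermore:

(i) For every $T\in\cC$ there are a distribution $Q$ on $V$ and a test $T_Q$ such that $D(v,T_Q)\le\overline D(v,T)$ for all $v\in V$.

(ii) We have
\[
\min_{T\in\cC}\ \sup_{v\in V}\ \sup_{k\ge1}\ I(v)\,D_k(v,T)=\max_Q\ \frac{1+m(Q)}{\int I(v)^{-1}Q(dv)},
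\]
and the minimum is attained by a test $T_Q$ for which $Q$ has finite support.
\end{theorem}

When $Q$ has $N$ support points, $T_Q$ stores $N$ numbers and updates them by (\ref{eq:R}). So a finite recursion is exactly minimax over a continuum of shifts.

We next compare the SR-OAL tests with the charts in common use. Let $S_{n,j}=X_{n-j+1}+\dots+X_n$, and consider tests
\begin{equation}\label{eq:chart}
T=\min\{n\ge1:\ G_n\ge h_n\}.
\end{equation}
The limit $h_n\in[-\infty,\infty]$ may be any measurable function of $n$, $U$, the sample mean $S_{n,n}/n$ and the last $K$ observations, where $K\ge1$ is fixed. The statistic is of one of three types:
\begin{itemize}
\item[(a)] $G_n=\max_{1\le j\le n}\varphi_j(S_{n,j})$, with each $\varphi_j$ continuous and strictly increasing;
\item[(b)] $G_n=\sum_{j=1}^n\rho^j\int e^{vS_{n,j}-j\psi(v)}\,w(dv)$, with $\rho>0$ and $w$ a distribution on $V$;
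\item[(c)] $G_n=\lambda\sum_{i=1}^n(1-\lambda)^{n-i}X_i$, with $0<\lambda<1$.
\end{itemize}
Type (a) includes the CUSUM, multi-chart CUSUM, mixture CUSUM and GLR tests with reference values in $V$. It includes (\ref{eq:oal}) for every $g$ when $Z_i=\log L_{v_1}(X_i)$, $v_1\in V$. Type (b) includes the mixture SR tests ($\rho=1$) and the mixture Shiryaev tests ($\rho>1$). Type (c) is the EWMA chart. Fixed or random head starts, supplementary Shewhart limits and finite-window run rules can all be absorbed into $h_n$.

\begin{theorem}\label{th:beat}
Assume (II), and let $T\in\cC$ be of the form (\ref{eq:chart}). In type (b), exclude the case where $\rho=q$ and $w$ is a point mass. Then there are $\varepsilon>0$, a finitely supported $Q$ and a test $T_Q$ such that
\[
D_k(v,T_Q)\le\overline D(v,T)-\varepsilon\qquad\text{for all }v\in V\text{ and all }k\ge1 .
\]
\end{theorem}

The exclusion is needed, because for a point mass $Q$ the test (\ref{eq:T}) compares one discounted SR statistic with a constant. The proof also shows that this exception disappears as soon as the shift is uncertain.

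\begin{corollary}\label{cor}
Assume (II), and let $Q$ not be a point mass. Then no test in $\cC$ of the form (\ref{eq:chart}) attains equality in either bound of Theorem~\ref{th:bayes}(i). In particular, the limit $g_Q(R_n)$ cannot be replaced by a non-random sequence, even if the mixing distribution and the discount factor are changed as well.
\end{corollary}

\begin{example}
Let $P_v=N(v,1)$ and $V=[1/4,3]$. Let $T$ be the GLR test over $V$ with dynamic probability control limits, chosen so that $\bP_0(T=n\mid T\ge n)=1/500$ for every $n$. By Theorem~\ref{th:beat}, some SR-OAL test with finitely many statistics has exactly the same in-control run length distribution as $T$, and a strictly smaller steady-state ARL at every shift from $1/4$ to $3$. Its worst-case conditional delay is also strictly smaller at each of these shifts.
\end{example}

\begin{remark}
These results support the principle of \citet{TH2024} that the limit should depend on the observations. They also show that adjusting the CUSUM limit by a running or sliding mean does not reach the optimum. There is no conflict with their results for a change at the first observation, or with the optimality of the CUSUM test for Lorden's criterion \citep{Moustakides1986}, since the criteria differ.
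\end{remark}

\section{Extremely heavy-tailed observations}

Let the observations $Y_n$ have the density $\alpha y^{-1-\alpha}$, $y>1$. Suppose that the index falls from $\alpha_0$ to an unknown $\alpha\in[\alpha_1,\alpha_2]$, where $0<\alpha_1<\alpha_2<\alpha_0$. The extremely heavy-tailed case is $\alpha_0<1$, but this restriction is not needed. The variables $X_n=\log Y_n$ satisfy (II) with $v=\alpha_0-\alpha$, and
\[
R_n(v)=q\,(1+R_{n-1}(v))\,\frac{\alpha}{\alpha_0}\,Y_n^{\alpha_0-\alpha},\qquad
I(v)=\frac{\alpha_0}{\alpha}-1-\log\frac{\alpha_0}{\alpha}.
\]
All results of Section 2 therefore apply.

Condition (II) keeps the shifts away from zero. For vanishingly small shifts, the best first-order sensitivity is attained by an exponentially weighted form of the estimator of \citet{Hill1975}, with an explicit smoothing constant and limit:
\[
H_n=(1-\beta)H_{n-1}+\beta\log Y_n,\qquad T_H=\min\Big\{n\ge1:\ H_n\ge\frac{1-\beta}{\alpha_0}\Big\}.
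\]

\begin{theorem}\label{th:local}
In the Pareto model, for every $\beta\in(0,1)$ the law of $H_0$ can be chosen so that $\bP_0(T_H>n)=q^n$, the delay $D_k(v,T_H)$ does not depend on $k$, and
\[
\liminf_{v\downarrow0}\ \frac{\overline D(v,T)-D(v,T_H)}{v}\ \ge\ 0\qquad\text{for every }T\in\cC .
\]
\end{theorem}

\section{Conclusion}

For independent observations and a fixed long-run false alarm rate, we have obtained two main results.

(1) For any family of post-change densities, the SR-OAL test exactly minimizes the weighted steady-state ARL, and the numbers $m(Q)$ determine all attainable ARL curves.

(2) Under condition (II), the SR-OAL tests form an essentially complete class. Those with finitely many statistics include an exactly minimax test, and they improve on the standard charts at all shifts in $V$ at once.

We have not bounded the gain $\varepsilon$ or the number of support points, and $g_Q$ is given by a recursion and not in closed form. Whether Theorems~\ref{th:complete} and~\ref{th:beat} extend to two-sided or multiparameter changes is left open.

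\section*{APPENDIX: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\cS$ be the set of sequences $f=(f_n)_{n\ge0}$, $f_n\in L^\infty(P_0^n)$, such that $f_0=1$ and
\begin{equation}\label{eq:S}
\begin{gathered}
0\le f_{n+1}(x_1,\dots,x_{n+1})\le f_n(x_1,\dots,x_n),\\
\int f_{n+1}(x_0,x_1,\dots,x_n)\,P_0(dx_0)=q\,f_n(x_1,\dots,x_n).
\end{gathered}
\end{equation}
Write $\bE_vf_n=\int f_n\,dP_v^n$. The test $T=\min\{n\ge1:f_n(X_1,\dots,X_n)\le U\}$ has survival functions $\bP_0(T>n\mid X_1,\dots,X_n)=f_n$. By (\ref{eq:S}), $\bP_0(T>n)=q^n$ and $\bP_{vk}(T>k-1+n)=q^{k-1}\bE_vf_n$. Its conditional delay is therefore
\[
D(v,f)=\sum_{n\ge0}\bE_vf_n
\]
at every change-point. Put $D(Q,f)=\int D(v,f)\,Q(dv)$.

The set $\cS$ is convex, and it is compact and metrizable in the product of the weak-$*$ topologies. It contains $f_n\equiv q^n$, for which $D\equiv1/\beta$. Each term of $D(Q,f)$ is the integral of $f_n$ against a probability density, so $D(Q,\cdot)$ is affine and lower semicontinuous. It therefore attains a finite minimum on $\cS$. We call the minimizers \emph{$Q$-optimal}.

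\begin{lemma}\label{lem:avg}
Let $T_j$ be bounded tests and let $q_j\to q$. Suppose that $W_j=\sum_{k\ge0}q_j^{-k}\bP_0(T_j>k)\to\infty$, and put
\begin{equation}\label{eq:avg}
f^j_n(x_1,\dots,x_n)=\frac1{W_j}\sum_{k\ge0}q_j^{-k}\,\bP_0(T_j>k+n\mid X_{k+1}=x_1,\dots,X_{k+n}=x_n).
\end{equation}
Then a subsequence of $f^j$ converges to an element of $\cS$. For $T\in\cC$ one can take $T_j=T\wedge N_j$ with suitable $N_j$ and $q_j$, and the limit $f^T$ satisfies
\begin{equation}\label{eq:dom}
D(Q,f^T)\le\limsup_{k\to\infty}\int D_k(v,T)\,Q(dv)\quad\text{for every }Q.
\end{equation}
In particular, $D(v,f^T)\le\overline D(v,T)$ for every $v$.
\end{lemma}

\noindent\textbf{Proof.}
We have $f^j_0=1$ and $0\le f^j_{n+1}\le f^j_n$. Shifting the index $k$ gives
\[
\int f^j_{n+1}(x_0,x)\,P_0(dx_0)=q_j\Big[f^j_n(x)-W_j^{-1}\bP_0\big(T_j>n\mid(X_1,\dots,X_n)=x\big)\Big].
\]
So every weak-$*$ limit point belongs to $\cS$.

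For $T\in\cC$, take $q_j<q$ with $q_j\to q$. Then $\sum_kq_j^{-k}\bP_0(T>k)=\infty$, and we can choose $N_j$ with $W_j\ge j$. For fixed $M$, the sum $\sum_{n\le M}\int\bE_vf_n^j\,dQ$ is an average over $k<N_j$, with weights $W_j^{-1}q_j^{-k}\bP_0(T>k)$, of numbers not exceeding $\min\{M+1,\int D_{k+1}(v,T)\,dQ\}$. The weight of each fixed $k$ tends to zero. Letting $j\to\infty$ along the subsequence and then $M\to\infty$ proves (\ref{eq:dom}). \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:bayes}.}
Let $1+m^*=\min_{\cS}D(Q,\cdot)$. We first show that $m^*=m(Q)$. Put $u^m_N(r)=|r|-g^m_N(r)$, $u^m(r)=|r|-g^m(r)$ and $u(r)=|r|-g_Q(r)$. Backward induction in (\ref{eq:g}) gives, with $R_0=r$,
\begin{equation}\label{eq:stop}
u^m_N(r)=\min_{1\le T\le N+1}\bE_0\sum_{n=0}^{T-1}q^{-n}(|R_n|-m).
\end{equation}
A minimizer stops at the first $n\in\{1,\dots,N\}$ with $u^m_{N-n}(R_n)\ge0$, and at $N+1$ if there is none. By monotone convergence,
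\begin{equation}\label{eq:bell}
u^m(r)=|r|-m-q^{-1}\,\bE_0\,[u^m(F(r,X_1))]^- ,
\end{equation}
where $x^-=\max(-x,0)$.

Suppose that $g^m(0)=\infty$. Then there are bounded tests $T_j$ for which the expectation in (\ref{eq:stop}), with $r=0$, tends to $-\infty$. When $R_0=0$,
\[
q^{-n}R_n(v)=\sum_{k=0}^{n-1}q^{-k}\prod_{i=k+1}^nL_v(X_i).
\]
By a change of measure, that expectation equals $W_j\big(\sum_{n\ge1}\int\bE_vf^j_n\,dQ-m\big)$, where $f^j$ is given by (\ref{eq:avg}) with $q_j=q$. Hence $W_j\to\infty$, and the bracket is eventually negative. Lemma~\ref{lem:avg} and lower semicontinuity give $m^*\le m$. Thus $m^*\le m(Q)$.

For the converse we attach a random past $\omega=(\dots,x_{-1},x_0)$ to each $f\in\cS$. By (\ref{eq:S}) and Kolmogorov's theorem, there is a law $\mu_f$ on such sequences under which the last $n$ coordinates have the density $q^{-n}f_n$ relative to $P_0^n$. Let $\mu_f^+$ be the law of the past obtained by appending one independent observation from $P_0$. The inequality $f_{n+1}\le f_n$ says that
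\begin{equation}\label{eq:sub}
q\,\mu_f\le\mu_f^+ .
\end{equation}
Define $R(\omega)(v)=\sum_{j\ge1}q^j\prod_{i=0}^{j-1}L_v(x_{-i})$. Appending $x$ to $\omega$ changes $R$ into $F(R,x)$, and $\int|R|\,d\mu_f=D(Q,f)-1$.

Now let $f$ be $Q$-optimal, and let $\mu$ and $\mu^+$ be the laws of $R$ on $E$ under $\mu_f$ and $\mu_f^+$. If $m<m(Q)$, then $g^m$ is bounded, and integrating (\ref{eq:bell}) against $\mu$ gives
\[
m^*-m=\int(u^m)^+\,d\mu+\frac1q\int(u^m)^-\,d(\mu^+-q\mu)\ \ge0 .
\]
Hence $m^*=m(Q)$, and (i) follows from Lemma~\ref{lem:avg}.

Since $g^m_N$ increases in both $m$ and $N$ and is continuous in $m$, we have $u^m\downarrow u$ as $m\uparrow m(Q)$. The last display then yields
\begin{equation}\label{eq:slack}
\mu(u>0)=0,\qquad(\mu^+-q\mu)(u<0)=0 .
\end{equation}
So the density $\chi=d(q\mu)/d\mu^+\in[0,1]$ may be taken equal to $1$ on $\{u<0\}$ and to $0$ on $\{u>0\}$. Draw $R_0$ from $\mu$, and continue at time $n$ with probability $\chi(R_n)$. This is a test of the form (\ref{eq:T}), and by induction $\bP_0(T_Q>n,\,R_n\in\cdot)=q^n\mu$. Its in-control run length is therefore geometric, and its delay does not depend on $k$. Dropping the term of $R_n$ that contains $R_0$, we get
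\[
m^*=q^{-n}\bE_0(|R_n|;T_Q>n)\ge\sum_{k=0}^{n-1}q^{-k}\int\bP_{v,k+1}(T_Q>n)\,dQ=\sum_{j=1}^n\int\bP_{v1}(T_Q>j)\,dQ .
\]
Letting $n\to\infty$ and using (i) proves (ii).

In (iii), the necessity of (\ref{eq:att}) follows from (i). For sufficiency we need $f\in\cS$ with $D(v,f)\le d(v)$ for all $v$. These are closed conditions on a compact set, so we may assume that $V$ is finite. The set
\[
\{y\in\mathbb R^V:\ y\ge D(\cdot,f)\text{ for some }f\in\cS\}
\]
is nonempty, closed, convex and closed upwards, and its elements are nonnegative. If $d$ is not in it, some distribution $Q'$ satisfies $\int d\,dQ'<\inf_y\int y\,dQ'$. This inequality survives mixing $Q'$ with a small amount of the uniform distribution, so we may assume that $Q'$ has full support. The infimum is then $1+m(Q')$, contrary to (\ref{eq:att}). \qed

\bigskip
Condition (II) is assumed from here until the proof of Theorem~\ref{th:local}.

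\begin{lemma}\label{lem:reg}
For every $Q$, the function $u$ is finite, concave and Lipschitz on $E$, and
\begin{equation}\label{eq:mono}
u(r')\ge u(r)+|r'-r|\quad\text{whenever }r'\ge r .
\end{equation}
Every $Q$-optimal $f$ is the sequence of survival functions of a test $T_Q$, and equality in (\ref{eq:T}) has probability zero. The function $D(\cdot,f)$ is real analytic and at most $1/\beta$ on $(0,b']$ for some $b'>b$.
\end{lemma}

\noindent\textbf{Proof.}
Since $L_v>0$, we have $m(Q)>0$. Let $c=q/\beta$, regarded as a constant function, so that $\bE_0F(c,X_1)=c$. For $0\le m<m(Q)$, apply Jensen's inequality to the convex function $(u^m)^-$ in (\ref{eq:bell}). This gives
\[
-u^m(c)^-\le u^m(c)\le c-q^{-1}u^m(c)^- ,
\]
and hence $u^m(c)^-\le c^2$. Therefore $g_Q(c)\le c+c^2=q/\beta^2$, and $u(r)\ge0$ whenever $r\ge q/\beta^2$.

Because $a>0$, the set $\{x:\min_{v\in V}L_v(x)\ge\beta^{-2}\}$ is a right half-line. It has $P_0$-probability $\pi>0$, and its $P_v$-probability is at least $\pi$. An observation in this set makes $R_n\ge q/\beta^2$. Since $u_N^{m(Q)}\ge u$, the minimizers in (\ref{eq:stop}) with $m=m(Q)$ satisfy $\bE_{v1}T\le1/\pi$. For a fixed $T$, the expectation in (\ref{eq:stop}) is affine in $r$ with linear part $\int r(v)\,\bE_{v1}T\,dQ$. So all the functions $u_N^{m(Q)}$ are Lipschitz with constant $1/\pi$. Their limit $u$ is finite at $c$, and is thus finite and Lipschitz everywhere. Concavity and (\ref{eq:mono}) hold because $g_Q$ is convex and nonincreasing.

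By (\ref{eq:mono}), $u(F(r,x))$ is strictly increasing in $x$, so ties have probability zero. Now (\ref{eq:sub}) and (\ref{eq:slack}) show that $q\mu_f$ is the restriction of $\mu_f^+$ to $\{u(R)<0\}$. Iterating, $q^n\mu_f$ is the law of $(\omega,X_1,\dots,X_n)$ restricted to $\{T_Q>n\}$, where $R_0=R(\omega)$. Taking the last $n$ coordinates gives $f_n=\bP_0(T_Q>n\mid X_1,\dots,X_n)$.

In particular $f_n$ is nonincreasing in each coordinate, so $\bE_vf_n\le\bE_0f_n=q^n$ for $v\ge0$. For complex $v$ near a positive real point, it follows that
\[
\big|\bE_0f_ne^{vS_{n,n}-n\psi(v)}\big|\le q^n\exp\{n[\psi(\operatorname{Re}v)-\operatorname{Re}\psi(v)]\}.
\]
Thus the series for $D(v,f)$ converges uniformly in a complex neighbourhood of that point. \qed

\begin{lemma}\label{lem:lf}
Let $d$ be bounded and lower semicontinuous on $V$, and let $\delta=\min_{f\in\cS}\sup_{v\in V}[D(v,f)-d(v)]$. There are a distribution $Q$ and a $Q$-optimal $f^*$ such that $D(v,f^*)\le d(v)+\delta$ on $V$, with equality $Q$-almost everywhere. If $d$ extends to a real analytic function on $(0,b']$, $b'>b$, that is unbounded near $0$, then $Q$ has finite support.
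\end{lemma}

\noindent\textbf{Proof.}
The minimum is finite and is attained at some $f^*$, by compactness. By Theorem~\ref{th:bayes}(iii) and Lemma~\ref{lem:avg}, there are distributions $Q_n$ with $\int d\,dQ_n+\delta-1/n<1+m(Q_n)$. Pass to a weak limit $Q$, and let $f$ be $Q$-optimal. Since $D(\cdot,f)$ is continuous, $1+m(Q_n)\le D(Q_n,f)\to1+m(Q)$. By the lower semicontinuity of $d$,
\[
\int d\,dQ+\delta\le1+m(Q)\le D(Q,f^*)\le\int d\,dQ+\delta .
\]
This proves the first assertion. In the second case, $D(\cdot,f^*)-d-\delta$ is analytic. It is not identically zero, because $D(\cdot,f^*)\le1/\beta$. So it has finitely many zeros in $V$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:complete}.}
The first assertion is contained in Lemma~\ref{lem:reg}.

For (i), the function $D(\cdot,f^T)$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. Apply Lemma~\ref{lem:lf} to $d=\min\{D(\cdot,f^T),2/\beta\}$. Suppose that $\delta\ge0$. Then $d\le D(\cdot,f^*)\le1/\beta$, and hence $d=D(\cdot,f^T)$, $Q$-almost everywhere. It follows that $\delta=D(Q,f^*)-D(Q,f^T)\le0$. We have shown that
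\begin{equation}\label{eq:dich}
\text{either }\delta<0,\quad\text{or }\delta=0\text{ and }f^T\text{ is $Q$-optimal.}
\end{equation}
In both cases $D(v,f^*)\le\overline D(v,T)+\delta\le\overline D(v,T)$. By Lemma~\ref{lem:reg}, $f^*$ comes from a test $T_Q$.

For (ii), let $c^*$ be the supremum of the ratio on the right. It is finite because $1+m(Q)\le1/\beta$. By Theorem~\ref{th:bayes}(i), no test in $\cC$ has a risk below $c^*$. Apply Lemma~\ref{lem:lf} to $d=c^*/I$. Theorem~\ref{th:bayes}(iii) gives $\delta\le0$, and $\delta<0$ would give a risk below $c^*$. So $\delta=0$, the test with survival functions $f^*$ has risk $c^*$, and $Q$ attains the supremum. Since $I$ is analytic and $I(0)=0$, the support of $Q$ is finite. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:beat} and Corollary~\ref{cor}.}
Let $T\in\cC$ be any test of the form (\ref{eq:chart}). We shall prove the following claim.

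\medskip\noindent
\emph{If $f^T$ is $Q$-optimal, then $T$ is of type (b), $\rho=q$, and $Q=w$ is a point mass.}
\medskip

The corollary follows from the claim and Lemma~\ref{lem:avg}. Under the hypothesis of the theorem, the claim and (\ref{eq:dich}) give $\delta<0$. Apply Lemma~\ref{lem:lf} again, now to
\[
d_1(v)=D(v,f^*)+\frac{a|\delta|}{2v},
\]
with $f^*$ as in the proof of Theorem~\ref{th:complete}(i). The minimum in that lemma is now nonpositive, and $d_1$ is analytic and unbounded near $0$. We obtain a test $T_{Q_1}$ with $Q_1$ finitely supported and $D(v,T_{Q_1})\le d_1(v)\le\overline D(v,T)-|\delta|/2$ on $V$. This is the theorem.

It remains to prove the claim. Suppose that $f=f^T$ is $Q$-optimal, and let $\mu$ be the law of $R_0$ for the corresponding test $T_Q$.

\medskip
\noindent\emph{Step 1. States near the bottom of the state space.}
Write $L(x)$ for the function $v\mapsto L_v(x)$, with $L(\ell)=0$ if $\ell=-\infty$. For $\ell\le z\le\bE_0X_1$ we have $L(z)<1$. So $F(\cdot,z)$ is a contraction with ratio at most $q$ and fixed point
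\[
y_z=\frac{qL(z)}{1-qL(z)} .
\]
For such $z>\ell$, both $L_v(z)$ and $y_z(v)$ are strictly decreasing in $v\in V$.

Let $\cR=\{r\in E:r>y_\ell,\ u(r)\le0\}$. The series defining $R(\omega)$ and (\ref{eq:slack}) show that $\mu(\cR)=1$. By (\ref{eq:mono}), $u(y_\ell)<0$. Hence there is $z_0\in(\ell,\bE_0X_1)$ such that $u(y_z)<0$ for $\ell<z\le z_0$. Below, $z$ and $z'$ always lie in $(\ell,z_0]$.

If $r\in\cR$, then $|r|\le g_Q(0)$ and $y_\ell\le F(r,\ell)<r$, so $u(F(r,\ell))<0$. Also $u(F(r,x))$ increases strictly and continuously to $\infty$ with $x$. So there is a unique $\zeta(r)\in J$ such that
\[
\hat r=F(r,\zeta(r))\quad\text{satisfies}\quad u(\hat r)=0 .
\]
The function $\zeta$ is continuous on $\cR$, and $F(r,x)\in\cR$ for $\ell<x\le\zeta(r)$.

\medskip
\noindent\emph{Step 2. An exchange argument.}
Let $M>K$, and let $x,x'\in J^M$ be two words with the same sum and the same last $K$ letters. Let $r_1,\dots,r_M$ and $r_1',\dots,r_M'$ be the states that they generate from $y_z$. Put $\Delta=x'-x$. We show that the following two properties cannot both hold:
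\begin{itemize}
\item[(A)] $u(r_i)<0$ and $u(r_i')<0$ for $i<M$, and $u(r_M)>0>u(r_M')$;
\item[(B)] for all $\xi$ in a neighbourhood $O$ of $x$, replacing the last $M$ observations $\xi$ by $\xi+\Delta$ does not decrease $G_n$, whatever $n$ and the earlier observations are.
\end{itemize}
Suppose that they do. Shrink $O$ and choose $\eta>0$ so that (A) holds for all words in $O$ and $O+\Delta$ respectively, and for all starting states within $\eta$ of $y_z$.

Consider the limiting word made of $n_1$ letters $\ell$ followed by $n_2$ letters $z$, started from $r\in\cR$. During the first part the states are below $r$, so $u<0$, and they end within $q^{n_1}g_Q(0)$ of $y_\ell$. The iterates of $F(\cdot,z)$ from $y_\ell$ increase to $y_z$, and $u(y_z)<0$. So for large $n_1$ and $n_2$, not depending on $r$, all the states have $u<0$ and the last one is within $\eta/2$ of $y_z$.

Put $n_0=n_1+n_2$. Let $B\subset J^{n_0}$ be a neighbourhood of this word, one-sided in the first $n_1$ letters, so small that the last state is within $\eta$ of $y_z$ for all $r\in\cR$. For each $r\in\cR$ the test $T_Q$ survives on a nonempty open subset of $B$. Hence
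\begin{equation}\label{eq:pos}
\int_Bf_{n_0}\,dP_0^{n_0}>0 .
\end{equation}

Put $N=n_0+M$ and
\[
\Psi(f)=\int_{B\times O}(f_{n_0}-f_{N-1}+f_N)\,dP_0^N+\int_{B\times(O+\Delta)}(f_{n_0}-f_N)\,dP_0^N .
\]
After surviving a word in $B$, the test $T_Q$ stops exactly at the end of a word in $O$, and it survives a word in $O+\Delta$. Therefore $\Psi(f)=0$.

Now consider the tests $T_j=T\wedge N_j$ that define $f^T$. Fix $k$, $U$ and observations $X_1,\dots,X_{k+n_0}$ with $T_j>k+n_0$, and let $\xi\in O$. The limit $h_{k+N}$ is the same for the continuations $\xi$ and $\xi+\Delta$. By (B), either $T_j\ne k+N$ on the first continuation, or $T_j\le k+N$ on the second. These are the two events whose weighted probabilities make up $\Psi(f^j)$. Thus
\[
\Psi(f^j)\ge\theta\int_Bf^j_{n_0}\,dP_0^{n_0},\qquad
\theta=\int_O\min\{p_0^{\otimes M}(\xi),\,p_0^{\otimes M}(\xi+\Delta)\}\,d\xi>0 .
\]
In the limit this contradicts (\ref{eq:pos}) and $\Psi(f)=0$.

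\medskip
\noindent\emph{Step 3. Perturbing a boundary point.}
Call $r$ \emph{accessible} if it is generated from some $y_z$ by a word $(x_1,\dots,x_l)\in J^l$, $l\ge0$, along which $u<0$. Such an $r$ belongs to $\cR$. Consider the word
\[
(z,\dots,z,\ x_1,\dots,x_l,\ \zeta(r))
\]
of arbitrarily large length $M$. It leads from $y_z$ to $\hat r$. Let $s_j$ be the sum of its last $j$ letters, and let $K'=\max(K,l+1)$.

Replace $s_j$ by $s_j+t_j$ for $K'<j<M$, and keep the other sums fixed. This preserves the total sum and the last $K$ letters. For small $t$ the letters stay in $J$, the intermediate states keep $u<0$, and the final state is
\begin{equation}\label{eq:pert}
r[t](v)=\hat r(v)+\sum_jq^je^{vs_j-j\psi(v)}(e^{vt_j}-1).
\end{equation}
By (\ref{eq:mono}), $u(r[t])$ is strictly increasing in each $t_j$, and it vanishes at $t=0$.

Suppose that $T$ is of type (a). Choose distinct $i,j\in(K',M)$ with $\varphi_j(s_j)\le\varphi_i(s_i)$. Let $x$ be the word with $t_i=\epsilon_1$. Let $x'$ be the word with $t_i=\epsilon_1$ and $t_j=-\epsilon_2$. If $\epsilon_2>0$ is small and $\epsilon_1>0$ is much smaller, then (A) holds. Near $x$ the $j$th term of the maximum is smaller than the $i$th, so lowering it leaves $G_n$ unchanged. Hence (B) holds too, and type (a) is excluded.

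In types (b) and (c), $G_n=\sum_{j\le n}\varphi_j(S_{n,j})$ up to a term that depends only on $n$ and $S_{n,n}$. Here, respectively,
\[
\varphi_j(s)=\rho^j\int e^{vs-j\psi(v)}w(dv),\qquad\varphi_j(s)=\lambda^2(1-\lambda)^{j-1}s .
\]
Put $c_j=\varphi_j'(s_j)>0$. If $\sum c_jt_j>0$, then $u(r[\epsilon t])\ge0$ for all small $\epsilon>0$. Otherwise we could let $x'$ be the word perturbed by $\epsilon t$, and let $x$ be the word with a much smaller positive perturbation of one sum. Then (A) would hold, and so would (B), with a strict increase of $G_n$.

A concave Lipschitz function on $E$ extends to one on $L^1(Q)$, and so has a supergradient at every point. Thus there is $\gamma\in L^\infty(Q)$ with
\begin{equation}\label{eq:super}
u(r')\le\int\gamma\,(r'-\hat r)\,dQ\quad\text{for all }r'\in E,
\end{equation}
and $\gamma\ge1$ by (\ref{eq:mono}). Insert $r'=r[\epsilon t]$ from (\ref{eq:pert}) and let $\epsilon\downarrow0$. The resulting linear form in $t$ is nonnegative on the half-space $\sum c_jt_j>0$, so it is a multiple of $\sum c_jt_j$. Since $M$ is arbitrary, there is $\kappa>0$ such that
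\begin{equation}\label{eq:normal}
q^j\int v\,e^{vs_j-j\psi(v)}\gamma(v)\,Q(dv)=\kappa\,c_j\quad\text{for all }j>K' .
\end{equation}

For these $j$ we have $ve^{vs_j-j\psi(v)}=A(v)L_v(z)^j$, where $A$ is positive, continuous and independent of $j$. Let $a_Q$ and $a_w$ be the smallest points of the supports of $Q$ and $w$. Taking $j$th roots in (\ref{eq:normal}) and letting $j\to\infty$ gives
\[
qL_{a_Q}(z)=\rho L_{a_w}(z)\ \text{ in type (b)},\qquad qL_{a_Q}(z)=1-\lambda\ \text{ in type (c)} .
\]
These identities hold for every $z\in(\ell,z_0]$. The second is impossible because $a_Q>0$, so type (c) is excluded. The first forces $a_w=a_Q$ and $\rho=q$.

Now (\ref{eq:normal}) says that the signed measure $A(\gamma Q-\kappa w)$ annihilates $L(z)^j$ for all $j>K'$. The function $L(z)$ is positive, continuous and injective on $V$. By the Weierstrass approximation theorem,
\begin{equation}\label{eq:w}
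\gamma Q=\kappa w .
\end{equation}
In particular $Q$ and $w$ have the same support. It remains to show that this support is one point.

\medskip
\noindent\emph{Step 4. The boundary cannot be flat.}
Apply (\ref{eq:super}) and (\ref{eq:w}) to two accessible states, in both orders. This shows that there is a constant $h$ with
\begin{equation}\label{eq:plane}
\int\hat r\,dw=h
\end{equation}
for every accessible $r$. By continuity, (\ref{eq:plane}) also holds for limits in $\cR$ of accessible states. Moreover, $u\le0$ on the hyperplane $\{r'\in E:\int r'dw=h\}$. By concavity, $u$ therefore vanishes on the segment joining $\hat y_z$ and $\hat y_{z'}$.

We use the following fact. \emph{If $u$ is affine on the segment joining $r,r'\in\cR$, then $\zeta(r)=\zeta(r')$, and $u$ is affine on the segment joining $F(r,x)$ and $F(r',x)$ for $\ell<x<\zeta(r)$.}

Indeed, by (\ref{eq:bell}) the expectation of the convex functions $u(F(\cdot,x))^-$ is affine on the first segment. So almost every one of them is affine there, and by continuity this holds for every $x\in J$. For $x$ strictly between $\zeta(r)$ and $\zeta(r')$, the function would be positive at one end and zero near the other, which is impossible. For $x<\zeta(r)$ it is positive at both ends, hence throughout, and so it equals $-u(F(\cdot,x))$. This proves the fact.

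Apply the fact twice, starting from $\hat y_z$ and $\hat y_{z'}$. For $\ell<x<\zeta(\hat y_z)$, the states $F(\hat y_z,x)$ and $F(\hat y_{z'},x)$ have a common threshold $\zeta_2(x)$. Both states are limits of accessible states, because $\hat y_z$ is the limit of $F(y_z,x_1)$ as $x_1\uparrow\zeta(y_z)$. So (\ref{eq:plane}) gives
\[
q\int L_v(\zeta_2(x))\,w(dv)+q^2\int(1+\hat y_z(v))\,e^{v(x+\zeta_2(x))-2\psi(v)}\,w(dv)=h,
\]
and the same identity holds with $z'$ in place of $z$.

If $x+\zeta_2(x)$ were constant in $x$, this identity would make $\zeta_2(x)$ constant as well, which is absurd. So the continuous function $x+\zeta_2(x)$ covers an interval. Subtracting the two identities, we see that the Laplace transform of $(\hat y_z-\hat y_{z'})e^{-2\psi}w$ vanishes on that interval. Hence $\hat y_z=\hat y_{z'}$ on the support of $w$.

Finally, $\hat y_z(v)=qL_v(\zeta(y_z))/(1-qL_v(z))$. For $z'<z$ and every $v$ in the support of $w$, it follows that
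\[
\zeta(y_{z'})-\zeta(y_z)=\frac1v\log\frac{1-qL_v(z')}{1-qL_v(z)}=\int_{z'}^zy_s(v)\,ds .
\]
The left side does not depend on $v$, and the right side is strictly decreasing in $v$. So $w$ is a point mass, and the claim is proved. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:local}.}
After rescaling we may take $\alpha_0=1$, so that $X_n=\log Y_n$ is standard exponential under $\bP_0$. Let $f\in\cS$. Since $\bE_0f_n^2\le q^n$, the Cauchy--Schwarz inequality shows that the series for $D(v,f)$ converges uniformly in a complex neighbourhood of $0$. Put $H(\omega)=\beta\sum_{i\ge0}q^ix_{-i}$. Then $D(0,f)=1/\beta$ and
\begin{equation}\label{eq:slope}
\partial_vD(0,f)=\sum_{n\ge1}\bE_0f_n(S_{n,n}-n)=\frac q{\beta^2}\Big(\int H\,d\mu_f-1\Big).
\end{equation}

For a law $\nu$ on $[0,\infty)$, let $\nu^+$ be the law of $qH+\beta X_1$, where $H\sim\nu$ is independent of $X_1$. Define $\Phi\nu$ by
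\[
(\Phi\nu)[0,x]=\min\{1,\ \nu^+[0,x]/q\}.
\]
The map $\Phi$ is weakly continuous and preserves the stochastic order. If $\nu_f$ is the law of $H$ under $\mu_f$, then (\ref{eq:sub}) shows that $\Phi\nu_f$ is stochastically smaller than $\nu_f$. So the iterates of $\Phi$ from the point mass at $0$ increase to a fixed point $\nu^*$ that lies below every $\nu_f$. Its mean $\bar H$ is finite.

Let $h>0$ be the $q$-quantile of $(\nu^*)^+$. Start the chart from $H_0\sim\nu^*$ and stop when $H_n\ge h$. Then $\bP_0(T>n,\,H_n\in\cdot)=q^n\nu^*$, so the survival functions $f^*$ of this chart belong to $\cS$. Before an alarm we have $qH_{n-1}<h$, so the overshoot is exponential with mean $\beta$. Computing $\bE_0H_1$ in two ways gives
\[
q\bar H+\beta=q\bar H+\beta(h+\beta).
\]
Hence $h=1-\beta$, and the chart is $T_H$.

For every $n$,
\[
\int\beta\sum_{i<n}q^ix_{-i}\,d\mu_{f^*}=\bE_0(H_n-q^nH_0\mid T_H>n)\le\bar H .
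\]
So $\int H\,d\mu_{f^*}\le\bar H\le\int H\,d\mu_f$ for all $f\in\cS$. By (\ref{eq:slope}), $f^*$ minimizes $\partial_vD(0,f)$ over $\cS$. Lemma~\ref{lem:avg}, with $V=(0,1)$, gives $\overline D(v,T)\ge D(v,f^T)$ for all $v\in(0,1)$, and the theorem follows. \qed

\end{document}
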